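# ON THE NUMBER OF DUAL VARIABLES FOR INCREASING CONVEX-ALONG-RAYS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rubinov observed that the min-type conjugate of an increasing convex-along-rays (ICAR) function on $\mathbf R^n_+$ need not be increasing. We determine how many dual variables are needed to remove this defect. Consider real-valued couplings on $\mathbf R^n_+\times\mathbf R^m_+$ that are positively homogeneous in the dual variable, whose biconjugation fixes exactly the lower semicontinuous ICAR functions, and whose conjugates are increasing. If the supremum in the biconjugate must be attained for finite ICAR functions, as it is for the min-type coupling, then the least possible $m$ is $n+\log_2 n-2\log_2\log_2 n+O(1)$. If attainment is not required, it is $n+1$ for every $n\ge2$.

**Key words.** Abstract convexity, increasing convex-along-rays functions, Fenchel-Moreau conjugation, coupling functions, unordered codes, LYM inequality.

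## 1. Introduction

Increasing convex functions on the orthant $\mathbf R^n_+$ have a conjugation that does not leave the class. The monotone conjugate of a proper lower semicontinuous (l.s.c.) function of this kind is again of this kind, and a second conjugation returns the original function [6, Theorem 12.4]. Chen and Xia [3] extended this to a large class of cones.

A non-convex counterpart is the theory of increasing convex-along-rays (ICAR) functions, in which min-type functions take the place of linear ones. Abasov and Rubinov [1] represented finite ICAR functions as maxima of shifted min-type functions. Rubinov [7] obtained the biconjugation theorem for l.s.c. ICAR functions with values in $\mathbf R_{+\infty}=\mathbf R\cup\{+\infty\}$, and ICAR functions on other cones were studied in [4]. The analogy breaks at one point: by [7, Example 4.1], the conjugate of an ICAR function need not be increasing. That example concerns one particular coupling. We know of no earlier result on whether, or at what cost, another coupling can do better.

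We answer this question for real-valued couplings whose dual variable ranges over an orthant $\mathbf R^m_+$ and for which the biconjugation theorem remains true. Three further properties are involved: positive homogeneity in the dual variable, attainment of the supremum in the biconjugate of a finite ICAR function, and monotonicity of conjugates. The min-type coupling has the first two. We show that any two of them can be obtained with $m\le n+1$, whereas the least $m$ for which all three can be obtained is
$$n+\log_2 n-2\log_2\log_2 n+O(1).$$
In particular, no bounded number of additional variables repairs the conjugation of [7] while keeping its homogeneity and attainment.

Section 3 shows that the problem is equivalent to an extremal problem on finite sets. This problem is related to unordered codes, and Berger's code [2] gives a solution with $m=n+\lceil\log_2 n\rceil$. The lower bound, in Section 4, uses a weighted form of Lubell's chain argument [5]. Unordered codes cannot reach this bound for large $n$, so in Section 5 we match it by a different, probabilistic construction.

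## 2. Preliminaries

The following notation is used throughout.

- $[n]=\{1,\dots,n\}$, $\log=\log_2$, and the sign $\subset$ allows equality.
- Vectors are ordered coordinatewise, and $\|x\|=\max_i|x_i|$.
- $\mathcal T(a)=\{i:a_i>0\}$ and $\mathbf R^I_{++}=\{a\ge0:\mathcal T(a)=I\}$.
- $1/a$ has coordinates $1/a_i$ for $i\in\mathcal T(a)$ and $0$ otherwise.
- $\langle a,x\rangle=\min_{i\in\mathcal T(a)}a_ix_i$ is the *min-type function* generated by $a\in\mathbf R^n_+$, with $\langle0,x\rangle=0$.

For nonzero $a,a'\in\mathbf R^n_+$ and $\lambda>0$ we have
$$\langle a,1/a\rangle=1,\qquad x\ge\langle a,x\rangle\,(1/a)\quad(x\in\mathbf R^n_+),\tag{2.1}$$
$$\langle a,\cdot\rangle\le\lambda\langle a',\cdot\rangle\iff \mathcal T(a')\subset\mathcal T(a)\ \text{ and }\ a_i\le\lambda a'_i\ \text{ for all } i\in\mathcal T(a').\tag{2.2}$$
The equivalence (2.2) is [7, Proposition 5.2]. Its forward implication follows by evaluating at $1/a$.

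DEFINITION 2.1. A function $f:\mathbf R^n_+\to\mathbf R_{+\infty}$ is *ICAR* if it is increasing and, for every $y\in\mathbf R^n_+$, the function $f_y(\lambda)=f(\lambda y)$ is convex on $[0,+\infty)$. It is *IPH* if it is increasing and positively homogeneous of degree one.

REMARK 2.1. In [7] convexity is required only for $\lambda>0$. The origin has to be included: otherwise the function equal to $0$ at the origin and to $1$ elsewhere would contradict the next proposition. For this reason we recall the proof.

**Proposition 2.1** ([1, 7]). *A function $f:\mathbf R^n_+\to\mathbf R_{+\infty}$ is a supremum of functions $\langle a,\cdot\rangle-b$, with $a\in\mathbf R^n_+$ and $b\in\mathbf R$, if and only if it is l.s.c. and ICAR. A real-valued ICAR function has, at each point, a minorant of this form that coincides with it at that point.*

*Proof.* The functions $\langle a,\cdot\rangle-b$ are continuous and ICAR, which gives necessity.

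Let $f\not\equiv+\infty$ be ICAR. The constant $f(0)$ is a minorant that coincides with $f$ at the origin. Let $y\ne0$, and let $v\lambda-b$ be an affine minorant of $f_y$ with $v\ge0$. By (2.1),
$$f(x)\ge f_y(\langle1/y,x\rangle)\ge v\langle1/y,x\rangle-b,$$
and the right-hand side equals $v-b$ at $x=y$. If $f$ is l.s.c., the increasing convex function $f_y$ is the supremum of such affine minorants. If $f$ is finite, one of them touches $f_y$ at $\lambda=1$. □

A *coupling with $m$ dual variables* is a function $c:\mathbf R^n_+\times\mathbf R^m_+\to\mathbf R$. No continuity is assumed. For $f:\mathbf R^n_+\to\mathbf R_{+\infty}$ put
$$f^c(l)=\sup_{x\in\mathbf R^n_+}\bigl(c(x,l)-f(x)\bigr),\qquad f^{cc}(x)=\sup_{l\in\mathbf R^m_+}\bigl(c(x,l)-f^c(l)\bigr).$$
By the abstract Fenchel-Moreau theorem (see [8]), $f=f^{cc}$ if and only if $f$ is a supremum of functions $c(\cdot,l)-b$ with $b\in\mathbf R$.

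DEFINITION 2.2. We call $c$ an *ICAR coupling* if the functions $f:\mathbf R^n_+\to\mathbf R_{+\infty}$ with $f=f^{cc}$ are exactly the l.s.c. ICAR functions. An ICAR coupling is

1) *homogeneous* if $c(x,\lambda l)=\lambda c(x,l)$ for all $x$, $l$ and $\lambda>0$;
2) *exact* if, for every real-valued ICAR function $f$ and every $y$, there is $l$ with $f(y)=c(y,l)-f^c(l)$;
3) *monotone* if $f^c$ is increasing for every l.s.c. ICAR function $f$.

Exactness means that finite ICAR functions have nonempty abstract subdifferentials everywhere.

**Lemma 2.1.** *1) If $c$ is an ICAR coupling, then every $c(\cdot,l)$ is ICAR. Moreover, $c$ is monotone if and only if every $c(x,\cdot)$ is increasing.*

*2) If the functions $c(\cdot,l)$ are continuous and ICAR, and all min-type functions occur among them, then $c$ is an exact ICAR coupling.*

*Proof.* 1) The function $c(\cdot,l)$ equals its biconjugate, so it is ICAR. Let $f$ be $0$ on the box $\{x':0\le x'\le x\}$ and $+\infty$ elsewhere. Then $f$ is l.s.c. and ICAR, and $f^c=c(x,\cdot)$. Hence monotonicity of $c$ implies that $c(x,\cdot)$ is increasing. The converse holds because a supremum of increasing functions is increasing.

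2) Apply Proposition 2.1. □

EXAMPLE 2.1. The min-type coupling $c(x,l)=\langle l,x\rangle$ has $m=n$ and is homogeneous and exact. For $n\ge2$ it is not monotone, since $\langle e_1,e_1\rangle=1$ and $\langle e_1+e_2,e_1\rangle=0$, where $e_i$ are the unit vectors.

EXAMPLE 2.2. For $(l,u)\in\mathbf R^n_+\times\mathbf R_+$ let
$$c(x,(l,u))=\max_{\emptyset\ne I\subset[n]}\ (u-n+|I|)^+\min_{i\in I}l_ix_i.$$
This function is continuous, and it is ICAR both in $x$ and in $(l,u)$. For $l=a$ and $u=n-|\mathcal T(a)|+1$ it equals $\langle a,x\rangle$. Thus it is an exact monotone ICAR coupling with $n+1$ dual variables. It is not homogeneous.

## 3. Homogeneous monotone couplings and codes

Homogeneity and monotonicity together restrict the faces of $\mathbf R^m_+$ on which min-type functions can be represented. The following definition describes the restriction.

DEFINITION 3.1. A map $J$ from one family of sets to another is *reversing* if
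$$J(I)\subset J(I')\implies I\supset I'.$$
An *$(n,m)$-code* is a reversing map $J$ from the nonempty subsets of $[n]$ to the subsets of $[m]$ such that $|J(I)|\ge|I|$ for all $I$.

A reversing map is injective. It may send comparable sets to incomparable ones.

EXAMPLE 3.1 (Berger's code [2]). Let $m=n+\lceil\log n\rceil$. Let $J(I)$ consist of $I$ and of those $n+j$ for which the $j$-th binary digit of $n-|I|$ is $1$. If $J(I)\subset J(I')$, then $I\subset I'$ and $n-|I|\le n-|I'|$, so $I=I'$. Hence $J$ is an $(n,m)$-code.

**Proposition 3.1.** *A homogeneous exact monotone ICAR coupling on $\mathbf R^n_+\times\mathbf R^m_+$ exists if and only if an $(n,m)$-code exists. In that case the coupling can be chosen continuous and IPH in each of its two arguments.*

We first prove a lemma that also covers couplings that are not exact.

**Lemma 3.1.** *Let $c$ be a homogeneous monotone ICAR coupling. Put $\kappa=1$ if $c$ is exact and $\kappa=2$ otherwise. To each nonzero $a\in\mathbf R^n_+$ one can assign a nonzero $l(a)\in\mathbf R^m_+$ so that, for all $\lambda>0$,*
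$$l(a)\le\lambda\,l(a')\implies\langle a,\cdot\rangle\le\kappa\lambda\langle a',\cdot\rangle.\tag{3.1}$$
*In particular,*
$$\mathcal T(l(a))\subset\mathcal T(l(a'))\implies\mathcal T(a)\supset\mathcal T(a').\tag{3.2}$$

*Proof.* By Lemma 2.1 the function $\mu\mapsto c(\mu x,l)$ is convex and increasing. So we may define
$$c_\infty(x,l)=\lim_{\mu\to+\infty}\frac{c(\mu x,l)}{\mu}=\sup_{\mu>0}\frac{c(\mu x,l)-c(0,l)}{\mu}\in[0,+\infty].$$
The first expression shows that $c_\infty$ is IPH in each argument.

Let $a\neq0$ and $y=1/a$. The function $\langle a,\cdot\rangle$ is finite and ICAR, equals its biconjugate, and takes the value $1$ at $y$. Hence there are $l=l(a)$ and $b\in\mathbf R$ such that $g=c(\cdot,l)-b$ satisfies
$$g\le\langle a,\cdot\rangle,\qquad g(y)\ge1/\kappa.$$
The first inequality gives $c_\infty(\cdot,l)\le\langle a,\cdot\rangle$ and $g(0)\le0$. Therefore $c_\infty(y,l)\ge g(y)-g(0)\ge1/\kappa$. Using (2.1), we obtain
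$$\kappa^{-1}\langle a,x\rangle\le c_\infty(x,l(a))\le\langle a,x\rangle\qquad(x\in\mathbf R^n_+).\tag{3.3}$$
Homogeneity gives $c(\cdot,0)=0$, so $l(a)\ne0$.

If $l(a)\le\lambda l(a')$, then $c_\infty(\cdot,l(a))\le\lambda c_\infty(\cdot,l(a'))$, and (3.3) yields (3.1). Finally, if $\mathcal T(l(a))\subset\mathcal T(l(a'))$, then $l(a)\le\lambda l(a')$ for some $\lambda>0$. So (3.2) follows from (3.1) and (2.2). □

*Proof* (of Proposition 3.1). 1) Suppose that the coupling exists, and take $l(a)$ from Lemma 3.1 with $\kappa=1$. Fix a nonempty $I\subset[n]$. For nonempty $J\subset[m]$ let
$$A_J=\{a\in\mathbf R^I_{++}:\mathcal T(l(a))=J\}.$$
For $a,a'\in A_J$, relations (3.1) and (2.2), applied in both directions, give
$$\max_{i\in I}|\ln a_i-\ln a_i'|\le\max_{j\in J}|\ln l_j(a)-\ln l_j(a')|.$$
Thus $\{(\ln a_i)_{i\in I}:a\in A_J\}$ is a Lipschitz image of a subset of $\mathbf R^{|J|}$. If $|J|<|I|$, it has Lebesgue measure zero in $\mathbf R^{|I|}$.

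The finitely many sets $A_J$ cover $\mathbf R^I_{++}$. Hence $A_J\ne\emptyset$ for some $J$ with $|J|\ge|I|$. Call one such set $J(I)$. By (3.2), the map $I\mapsto J(I)$ is reversing, so it is a code.

2) Let $J$ be a code. For each $I$ fix an injection $\iota_I:I\to J(I)$ and put $\delta_I=|I|/(n+1)$. Define
$$c_I(x,l)=\Bigl(\min_{j\in J(I)}l_j\Bigr)^{\delta_I}\ \min_{i\in I}\ l_{\iota_I(i)}^{\,1-\delta_I}\,x_i,\qquad c=\max_{\emptyset\ne I\subset[n]}c_I.$$
The function $c$ is continuous and IPH in each argument, and $c(\cdot,0)=0$. By Lemma 2.1 it is enough to find, for each nonempty $I$ and each $a\in\mathbf R^I_{++}$, a vector $l$ with $c(\cdot,l)=\langle a,\cdot\rangle$.

Write $\delta=\delta_I$ and $\alpha=\min_{i\in I}a_i$. For $0<\tau\le\alpha$ define $l\in\mathbf R^{J(I)}_{++}$ by
$$l_{\iota_I(i)}=(a_i\tau^{-\delta})^{1/(1-\delta)}\quad(i\in I),\qquad l_j=\tau\quad(j\in J(I)\setminus\iota_I(I)).$$
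If $|J(I)|=|I|$, take $\tau=\alpha$. Otherwise $\tau$ will be chosen small. In both cases the least positive coordinate of $l$ is $\tau$, so $c_I(\cdot,l)=\langle a,\cdot\rangle$.

Let $I'\ne I$. Then $c_{I'}(\cdot,l)=0$ unless $J(I')\subset J(I)$. Suppose that this inclusion holds. Then $I'\supsetneq I$, so $\delta'=\delta_{I'}>\delta$ and $|J(I')|\ge|I'|>|I|$. Consequently $|J(I)|>|I|$, and $J(I')$ contains an index $j$ outside $\iota_I(I)$, for which $l_j=\tau$. All coordinates of $l$ are at most $(\|a\|\tau^{-\delta})^{1/(1-\delta)}$, whence
$$c_{I'}(x,l)\le\|a\|^{\frac{1-\delta'}{1-\delta}}\ \tau^{\frac{\delta'-\delta}{1-\delta}}\ \min_{i\in I'}x_i.$$
The exponent of $\tau$ is positive. For small $\tau$ the right-hand side is therefore at most $\alpha\min_{i\in I}x_i\le\langle a,x\rangle$, for all $x$ and all such $I'$. Then $c(\cdot,l)=\langle a,\cdot\rangle$. □

Exactness was needed only to obtain $|J(I)|\ge|I|$. Without it, one additional variable is necessary and sufficient.

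**Theorem 3.1.** *For $n\ge2$, the least number of dual variables of a homogeneous monotone ICAR coupling, not necessarily exact, is $n+1$.*

*Proof.* Given such a coupling, choose $a_I\in\mathbf R^I_{++}$ for each nonempty $I$ and put $J(I)=\mathcal T(l(a_I))$. By Lemma 3.1, $J$ is reversing and its values are nonempty. If $J(I)=[m]$, then $I$ is contained in both $\{1\}$ and $\{2\}$, which is impossible. Thus $2^n-1\le2^m-2$, so $m\ge n+1$.

Now let $m=n+1$. Put $J([n])=\{1,2\}$, and $J(I)=[n+1]\setminus I$ for the other nonempty $I\subset[n]$. This map is reversing, and all its values have at least two elements.

Enumerate the nonzero rational vectors of $\mathbf R^n_+$ as $a^1,a^2,\dots$, and put $J_k=J(\mathcal T(a^k))$. Let $l^k\in\mathbf R^{J_k}_{++}$ have one coordinate equal to $R_k$ and its other positive coordinates equal to $1/R_k$. Put $\beta_{jk}=\langle1/l^j,l^k\rangle$. We claim that the numbers $R_k\ge k\|a^k\|$ can be chosen so that
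$$\beta_{jk}\langle a^j,\cdot\rangle\le\langle a^k,\cdot\rangle\qquad(j\ne k).\tag{3.4}$$
If $J_j\not\subset J_k$, then $\beta_{jk}=0$. Otherwise $\mathcal T(a^j)\supset\mathcal T(a^k)$, and by (2.2) inequality (3.4) holds once $\beta_{jk}$ is below a positive number depending only on $a^j$ and $a^k$. For $j<k$ and fixed $l^j$, both $\beta_{kj}$ and $\beta_{jk}$ tend to zero as $R_k\to+\infty$; for the latter we use $|J_j|\ge2$. So the $R_k$ can be chosen inductively.

Define
$$c(x,l)=\sup_k\ \langle a^k,x\rangle\,\langle1/l^k,l\rangle.$$
The $k$-th term lies between $0$ and $\|x\|\|l\|/k$. Hence $c$ is finite and continuous, and it is IPH in each argument. By (3.4), $c(\cdot,l^k)=\langle a^k,\cdot\rangle$. Every nonzero min-type function is a supremum of functions $\langle a^k,\cdot\rangle$, and $c(\cdot,0)=0$. By Proposition 2.1, $c$ is an ICAR coupling. It is homogeneous and monotone. □

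## 4. The lower bound

We now estimate the length of a code from below.

**Proposition 4.1.** *If $n\ge2$ and an $(n,m)$-code exists, then*
$$m\ge n+\log n-2\log\log n-12.$$

The values of a code need not form an antichain, so the LYM inequality does not apply to them. Lubell's proof of that inequality [5] can, however, be adapted by introducing weights.

**Lemma 4.1.** *Let $J$ be an $(n,m)$-code and let $0<\theta<1$. Then*
$$\sum_{\emptyset\ne I\subset[n]}\theta^{\,|J(I)|-|I|}\binom m{|J(I)|}^{-1}\le\frac1{1-\theta}.\tag{4.1}$$

*Proof.* Put $e(I)=|J(I)|-|I|\ge0$. If $J(I)\subsetneq J(I')$, then $I\supsetneq I'$, so $e(I)<e(I')$. Hence, for any maximal chain $\mathcal C$ of subsets of $[m]$, the integers $e(I)$ with $J(I)\in\mathcal C$ are distinct, and
$$\sum_{I:\,J(I)\in\mathcal C}\theta^{e(I)}\le\frac1{1-\theta}.$$
A uniformly random maximal chain contains a given $j$-element set with probability $\binom mj^{-1}$. Taking expectations gives (4.1). □

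*Proof* (of Proposition 4.1). Let $L=\log n$ and $t=m-n$. Since $|J([n])|\ge n$, we have $t\ge0$. The assertion is trivial if $L<8$ or $t>L$, so assume that $L\ge8$ and $t\le L$. Put $\theta=1-2/L$.

For integers $j$ with $n/2+n/L\le j<m$ we have
$$\binom m{j+1}\Big/\binom mj=\frac{m-j}{j+1}\le\frac{n/2-n/L+L}{n/2+n/L}\le\theta.$$
The last inequality is equivalent to $L^2\le n(1-2/L)$, which holds for $L\ge8$. It follows that if $|I|=k\ge n/2+n/L$, then the term of (4.1) corresponding to $I$ is at least $\binom mk^{-1}$.

If also $k\le n/2+2n/L$, the sets of size $k$ together contribute at least
$$\binom nk\Big/\binom mk=\prod_{i=1}^t\frac{n-k+i}{n+i}\ge\Bigl(1-\frac kn\Bigr)^t\ge2^{-t}\Bigl(1-\frac4L\Bigr)^{L}\ge2^{-t}e^{-8}.$$
There are at least $n/L-1\ge n/(2L)$ such integers $k$. Lemma 4.1 now gives
$$\frac n{2L}\,2^{-t}e^{-8}\le\frac L2.\tag{4.2}$$
Thus $2^t\ge e^{-8}n/L^2$, and it remains to note that $e^8<2^{12}$. □

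REMARK 4.1. Suppose that the values of $J$ are pairwise incomparable, as in Example 3.1. Then a chain contains at most one of them, and the right-hand sides of (4.1) and (4.2) can be replaced by $1$. This gives $m\ge n+\log n-\log\log n-13$. So, for large $n$, a code that matches Proposition 4.1 up to a constant must have comparable values.

## 5. Codes of nearly minimal length

In this section we show that Proposition 4.1 is sharp up to the additive constant.

**Proposition 5.1.** *There is an absolute constant $C$ such that, for every $n\ge2$, an $(n,m)$-code exists with*
$$m\le n+\log n-2\log\log n+C.$$

Complementation is reversing, but it decreases the size of large sets. We shall therefore complement only a part of each large set, place the result at random, and postpone the sets that create unwanted inclusions. The randomly placed increasing families that arise are similar in spirit to those of Talagrand [9].

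**Lemma 5.1.** *Let $s\ge0$, $k$ and $K$ be integers with $n/2+s<k\le K\le n$. Put*
$$\mathcal B=\{I\subset[n]:k\le|I|\le K\},\qquad\mathcal B'=\{A\subset[n-s]:k-s\le|A|\le K-s\},$$
$$\rho=\binom nk\Big/\binom{n-s}{K-s}.$$
*Then $\mathcal B$ can be partitioned into at most $8\rho+\log n+1$ families, each of which has a reversing map into $\mathcal B'$.*

*Proof.* Let $r=k+K-n$, so that $s<r\le k$, and let $M=\binom{n-s}{K-s}$. The letters $E,E'$ denote $r$-element subsets of $[n]$. By a *state* we mean a collection of pairwise disjoint families $\mathcal D_E\subset\{I\in\mathcal B:I\supset E\}$ such that
$$I\in\mathcal D_E,\quad I'\in\mathcal B,\quad E\subset I'\subset I\implies I'\in\mathcal D_E.\tag{5.1}$$
The *mass* of a state is the number of $k$-element sets in $\bigcup_E\mathcal D_E$, divided by $M$. By (5.1), all families in a state of mass zero are empty.

Initially, put each $I\in\mathcal B$ into the family $\mathcal D_E$ for which $E$ consists of the $r$ smallest elements of $I$. This is a state of mass $\rho$.

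*One round.* Take a state of mass $\nu>0$ and an integer $w\ge1$. We show how to remove $w$ families, each having a reversing map into $\mathcal B'$, so that a state of mass at most $\nu^2/w$ remains.

For each $E$ choose a colour in $[w]$ and an injection $\sigma_E:[n]\setminus E\to[n-s]$. All choices are uniform and independent. For $E\subset I\subset[n]$ put
$$\varphi_E(I)=[n-s]\setminus\sigma_E(I\setminus E).$$
Then
$$|\varphi_E(I)|=k+K-s-|I|,\qquad\varphi_E(I)\subset\varphi_E(I')\iff I\supset I'.\tag{5.2}$$
In particular, $\mathcal U_E=\varphi_E(\mathcal D_E)$ is contained in $\mathcal B'$.

The family $\mathcal U_E$ is closed under taking supersets in $\mathcal B'$. Indeed, let $A\in\mathcal B'$ contain $\varphi_E(I)$, where $I\in\mathcal D_E$. Then $[n-s]\setminus A\subset\sigma_E(I\setminus E)$, so $A=\varphi_E(I')$ for some $I'$ with $E\subset I'\subset I$. By (5.2) we have $I'\in\mathcal B$, and by (5.1) we have $I'\in\mathcal D_E$.

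Call $I\in\mathcal D_E$ *rejected* if $\varphi_E(I)\in\mathcal U_{E'}$ for some $E'\ne E$ of the same colour as $E$. Otherwise call $I$ *accepted* and give it the colour of $E$.

Suppose that $I\in\mathcal D_E$ and $I'\in\mathcal D_{E'}$ are accepted, have the same colour, and satisfy $\varphi_E(I)\subset\varphi_{E'}(I')$. Then $\varphi_{E'}(I')\in\mathcal U_E$. As $I'$ is accepted, $E=E'$, and (5.2) gives $I\supset I'$. So the accepted sets of each colour have a reversing map into $\mathcal B'$. We remove these $w$ families.

The rejected sets again form a state. Indeed, passing from $I$ to $I'$ as in (5.1) enlarges $\varphi_E(I)$, and every $\mathcal U_{E'}$ is closed under taking supersets in $\mathcal B'$.

Let $I\in\mathcal D_E$ have $k$ elements. The set $\varphi_E(I)$ is uniformly distributed over the $M$ subsets of $[n-s]$ of size $K-s$. It is independent of all colours and of all $\sigma_{E'}$ with $E'\neq E$. By (5.2), the number of sets of size $K-s$ in $\mathcal U_{E'}$ equals the number of $k$-element sets in $\mathcal D_{E'}$. Two given colours coincide with probability $1/w$. Summing over $E'$, we see that $I$ is rejected with probability at most $\nu/w$. The expected mass of the new state is thus at most $\nu^2/w$, and we fix an outcome for which the mass does not exceed this number.

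*Iteration.* In each round take $w=\lceil2\nu\rceil$. While $\nu>1/2$, we have $w\le4\nu$ and the mass is at least halved. These rounds produce at most $8\rho$ families in total.

Once $\nu\le1/2$, each round produces one family and leaves mass at most $\nu^2$. After at most $\lceil\log n\rceil$ such rounds the mass is at most $2^{-n}<1/M$. It is then zero, so all of $\mathcal B$ has been removed. □

*Proof* (of Proposition 5.1). By Example 3.1 we may assume that $n$ is large. Let $s$ be the least positive multiple of $4$ with
$$4^ss^2\ge2^{10}n.\tag{5.3}$$
Then $2s=\log n-2\log\log n+O(1)$. Put $d=s/4$. We construct a code with $m=n+2s+2$. Call a nonempty set $I\subset[n]$ *small* if $|I|\le n/2+s$, and *large* otherwise.

1) *Partition of the large sets.* Divide the integers in $(n/2+s,\,n]$ into intervals $[k,K]$ as follows. Starting from the bottom, cut off intervals of $d$ consecutive integers as long as $K\le3n/4$. Call these intervals *long*. Each remaining integer forms an interval by itself, and exceeds $3n/4-d\ge2n/3$. Apply Lemma 5.1 to each interval.

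We estimate the corresponding numbers $\rho$. Since $K-s>n/2$ and $s^2=o(n)$,
$$\binom nK\Big/\binom{n-s}{K-s}\le\Bigl(\frac n{K-s}\Bigr)^s\le e^{2s^2/n}\Bigl(\frac nK\Bigr)^s\le2\Bigl(\frac nK\Bigr)^s.\tag{5.4}$$
For a one-point interval this gives $\rho\le2(3/2)^s$.

For a long interval write $K=n(1+z)/2$, where $0<z\le1/2$. In this range $(1-z)(1+z)^2\ge1$, so
$$\binom nk\Big/\binom nK=\prod_{j=k}^{K-1}\frac{j+1}{n-j}\le\Bigl(\frac{1+z}{1-z}\Bigr)^d\le(1+z)^{3d}.$$
Together with (5.4) and $s=4d$, this yields
$$\rho\le2^{s+1}(1+z)^{-d}\le2^{s+1}e^{-dz/2}.$$
For the $b$-th long interval we have $z\ge2bd/n$. The sum of $\rho$ over the long intervals is therefore at most
$$2^{s+1}\sum_{b\ge1}e^{-bd^2/n}\le2^{s+1}\frac n{d^2}=2^{s+5}\frac n{s^2}.$$
By Lemma 5.1 and (5.3), the total number of families is at most
$$2^{s+8}\frac n{s^2}+16n\Bigl(\frac32\Bigr)^s+n(\log n+1)\le\Bigl(\frac14+o(1)\Bigr)8^s.\tag{5.5}$$
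Since always $\rho\le2^{s+1}$, each single interval gives at most $2^{s+5}$ families.

2) *Labels.* Let $Q=[n+2s]\setminus[n-s]$, so that $|Q|=3s$. A *label* is a subset of $Q$ with at least $3s/2$ elements. There are at least $8^s/2$ labels.

Go through the intervals in increasing order, beginning with labels of size $3s$. Give the families of the current interval distinct unused labels of the current size. If too few labels of that size remain, first discard them and pass to the next smaller size, repeating this if necessary.

At most $3s\cdot2^{s+5}=o(8^s)$ labels are discarded. So by (5.5) the labels do not run out. Different families receive different labels, and a strictly larger label can only belong to an earlier interval.

3) *The code.* For small $I$ put
$$J(I)=([n+2s]\setminus I)\cup\{m-1\}.$$
For large $I$, let $\varphi$ and $W$ be the reversing map and the label of the family containing $I$, and put
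$$J(I)=\varphi(I)\cup W\cup\{m\}.$$
In the first case $|J(I)|\ge n+2s-|I|\ge|I|$. In the second case, if $[k,K]$ is the interval containing $|I|$, then $|J(I)|\ge k-s+3s/2\ge K\ge|I|$.

Suppose that $J(I)\subset J(I')$. The elements $m-1$ and $m$ show that $I$ and $I'$ are both small or both large. If they are small, then $I\supset I'$.

If they are large, let $\varphi'$, $W'$ and $[k',K']$ correspond to $I'$. Then $W\subset W'$ and $\varphi(I)\subset\varphi'(I')$. If $W\ne W'$, then $K'<k$, and so
$$|\varphi'(I')|\le K'-s<k-s\le|\varphi(I)|,$$
a contradiction. Hence $W=W'$, and $I$, $I'$ lie in the same family. Since $\varphi$ is reversing, $I\supset I'$. □

**Theorem 5.1.** *Let $m(n)$ be the least $m$ for which there is a homogeneous exact monotone ICAR coupling $c:\mathbf R^n_+\times\mathbf R^m_+\to\mathbf R$. There is an absolute constant $C$ such that, for all $n\ge2$,*
$$-12\ \le\ m(n)-\bigl(n+\log_2n-2\log_2\log_2n\bigr)\ \le\ C.$$
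*The value $m(n)$ is attained by a continuous coupling that is IPH in each argument.*

*Proof.* Combine Propositions 3.1, 4.1 and 5.1. □

REMARK 5.1. For the continuous coupling of Theorem 5.1, the conjugate of any $f\not\equiv+\infty$ is a supremum of continuous ICAR functions. It is therefore an l.s.c. ICAR function on $\mathbf R^m_+$. If $p\not\equiv+\infty$ is IPH, then $p^c$ is the indicator function of $\{l:c(\cdot,l)\le p\}$. This set is closed and is normal (downward closed) in the coordinatewise order. For the min-type coupling, the corresponding statement [7, Theorem 5.1] requires a different order on the dual vectors.

We finish by returning to the function in [7, Example 4.1].

EXAMPLE 5.1. Theorem 3.1, Example 3.1 and Proposition 3.1 show that $m(2)=3$. An optimal coupling is
$$c(x,l)=\max\{\min(l_1x_1,\,l_2x_2),\ \min(l_1,l_3)\,x_1,\ \min(l_2,l_3)\,x_2\}.$$
Indeed, the vectors $(a_1,a_2,0)$, $(a_1,0,a_1)$ and $(0,a_2,a_2)$ give the functions $\min(a_1x_1,a_2x_2)$, $a_1x_1$ and $a_2x_2$, so Lemma 2.1 applies.

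The min-type conjugate of $f(x)=\min(x_1,x_2)$ is not increasing. Its conjugate with respect to $c$ is the indicator function of the union of the square $[0,1]^2\times\{0\}$ and the three nonnegative coordinate half-axes. This is an l.s.c. ICAR function on $\mathbf R^3_+$.
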